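# Fast Subtraction-Free Approximation of Coefficients of Polynomial Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Normalized Maximum Likelihood* (NML) distribution of a Naive Bayes model requires a coefficient of the $L$th power of a generating function, as do many other distributions of discrete statistics. The standard fast methods for such coefficients, the Miller formula and the fast Fourier transform, can lose all accuracy to cancellation. In this paper we consider polynomials of degree $d$ with nonnegative coefficients in a fixed number of variables. We show that any coefficient of the $L$th power can be approximated within relative error $\varepsilon$ by a number of additions and multiplications that is polynomial in $d$ and $\log(L/\varepsilon)$. The sequence of operations does not depend on the values of the coefficients. For one variable the count is $d^2$ times a polylogarithmic factor, and for $L\ge3$ programs of this kind need order $d^2$ operations. As an application, for fixed leaf variables and $L$ classes, the Naive Bayes normalizing terms of all data sizes up to $n$ are approximated in time $n+n^2/L$, up to polylogarithmic factors.

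## 1 Introduction

Model selection by the *Minimum Description Length* principle compares model classes through the code lengths they give to the data. The code with the smallest worst-case regret comes from the *normalized maximum likelihood* (NML) distribution, whose normalizing term is a sum over all data sets of size $n$. For a Naive Bayes model with $L$ classes, Kontkanen et al. [14] computed this sum with $\mathcal O(n^2\log L)$ operations on positive numbers. Mononen and Myllymäki [15] identified it with a coefficient of the $L$th power of a series, and used the Miller formula to bring the count down to $\mathcal O(n^2)$.

Their paper ends with two concerns. The Miller formula can fail in floating point arithmetic, and so can the fast Fourier transform (FFT). They also believed that without the FFT no method is faster than quadratic, unless the series has some hidden regularity.

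The underlying question is how fast a coefficient of a power can be computed if no cancellation is allowed and nothing but nonnegativity is assumed. It arises well beyond NML. Point probabilities of sums of independent lattice variables are such coefficients, and so are the normalizing terms of conditional inference in discrete exponential families.

In this paper we show that, for relative error $\varepsilon$, the cost depends on the exponent only through a power of $\log(L/\varepsilon)$, however large the index of the coefficient is. The results are as follows.

- For polynomials of degree $d$ in a fixed number of variables, the number of additions and multiplications is polynomial in $d$ and $\log(L/\varepsilon)$ (Theorem 1).
- For one variable, $d^2\operatorname{polylog}(L/\varepsilon)$ operations give any $d+1$ consecutive coefficients (Theorem 2). A whole table therefore costs as much as with the Miller formula, up to polylogarithmic factors, and needs no subtraction.
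- Without subtraction, division or branching, the factor $d^2$ is necessary for $L\ge3$ (Theorem 3).
- For Naive Bayes models, the factor $\log L$ of [14], removed in [15], can be replaced by $1/L+1/n$ up to polylogarithmic factors, if relative error $\varepsilon$ is accepted (Theorem 4).

The method is repeated squaring in which almost all intermediate coefficients are dropped and the rest are reweighted. The coefficients may be arbitrarily irregular, so this cannot be justified by interpolating them. We show instead that every monomial keeps almost its correct weight, because a random halving of any multiset has a smooth distribution at a suitable scale.

## 2 The Problem

Let $V(z)=v_0+v_1z+\dots+v_dz^d$ and $V(z)^L=\sum_n w_nz^n$. A formal power series is covered by truncating it at $d=n$. The Miller formula

$$n\,v_0\,w_n=\sum_{k=1}^{\min(d,n)}\big((L+1)k-n\big)\,v_k\,w_{n-k}\tag{1}$$

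gives $w_1,\dots,w_n$ from $w_0$ in $\mathcal O(nd)$ operations. It has negative terms once $n>L+1$, and its instability is also known in actuarial mathematics [17].

For several variables we use a matrix notation. Let $A$ be an $r\times t$ integer matrix of rank $r$, with columns $\mathbf a_1,\dots,\mathbf a_t$, whose first row consists of ones. For $\mathbf b\in\mathbb Z^r$ with first entry $L$, put

$$Z(\mathbf b;\mathbf v)=\sum_{\mathbf h\in\mathbb N^t,\ A\mathbf h=\mathbf b}\frac{\mathbf v^{\mathbf h}}{\mathbf h!}=\frac1{L!}\,[\mathbf z^{\mathbf b}]\Big(\sum_{j=1}^t v_j\mathbf z^{\mathbf a_j}\Big)^L,\tag{2}$$

where $\mathbf v^{\mathbf h}=\prod_jv_j^{h_j}$ and $\mathbf h!=\prod_jh_j!$. This is the *$A$-hypergeometric polynomial* [20]. It normalizes the distribution of data counts $\mathbf h$ given the sufficient statistic $A\mathbf h$.

A *positive program*, also called a monotone arithmetic circuit, is a fixed sequence of additions and multiplications applied to the inputs $v_j$ and to nonnegative constants. Its *size* is the number of operations, and its outputs are polynomials in the $v_j$. An output *$\varepsilon$-approximates* a polynomial $F$ if the coefficient of every monomial is between $1-\varepsilon$ and $1+\varepsilon$ times its coefficient in $F$. The relative error is then at most $\varepsilon$ for all nonnegative inputs at once. Throughout, $L\ge2$, $d\ge1$ and $0<\varepsilon\le1/2$.

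Several earlier methods compute these quantities with signed arithmetic. For fixed $d$, fast evaluation of recurrences gives $w_n$ exactly in about $\sqrt n$ arithmetic operations [22]. Recurrences and Gaussian approximations are also used for (2), see [20]. Stabilized FFT methods bound the error relative to the Newton polygon [12, 3], or adapt the computation to the input by exponential shifts [21]. For numerically given $\mathbf v$ one can also locate the dominant terms first, and then use saddle point methods [9] or polynomial summation over lattice points [6]. We know of no earlier positive program of size $L^{o(1)}$ that approximates general coefficients, even for $d=2$.

The closest results concern related problems. Halving the target solves the corresponding optimization problem with logarithmic dependence on $L$ [2, 13], but there one balanced split of one optimal solution is enough. Sums like (2) without the factorials can be computed exactly by binary digit recursions [10, 5]. Coarse grids on the levels of a halving tree are used in randomized counting of knapsack solutions [7], where the sums are rounded and the cost is polynomial in $1/\varepsilon$.

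## 3 Random Halving and Random Marks

We use the parameters

$$H=\lceil\log_2L\rceil,\qquad B=\big\lceil C\,(rH^2+\ln(t/\varepsilon))\big\rceil,\tag{3}$$

where $C$ is a large absolute constant. In Section 5 we take $r=t=1$ in (3). A quantity is *negligible* if it is at most $t\,2^{\mathcal O(rH^2)}e^{-B/6}$, with an absolute implied constant that does not depend on $C$. Our final errors will be negligible, and hence at most $\varepsilon$ when $C$ is large enough.

We need three known inequalities.

- *Chernoff.* If $Y$ is a sum of independent indicators, then $P(Y\ge2x)\le e^{-x/3}$ for $x\ge EY$, and $P(Y\le x/2)\le e^{-x/8}$ for $0\le x\le EY$.
- *Bernstein.* Suppose a sum of independent terms, each within $c$ of its mean, has variance at most $\mathcal V$. Then it deviates from its mean by more than $\sqrt{2\mathcal VB}+cB$ with probability at most $2e^{-B}$. The bound for sampling with replacement also holds for sampling without replacement [11, Theorem 4].
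- *Chatterjee* [4, Proposition 1.1]. If $X=\sum_ic_{i\pi(i)}$, where $c_{ij}\in[0,1]$ and $\pi$ is a uniform permutation, then $P(|X-EX|\ge x)\le2\exp(-x^2/(4EX+2x))$.

### 3.1 Weighted Halving

Let a finite set of items be sent down a complete binary tree of depth at most $H$. The items received by a node are its *content*. Each internal node $u$ splits its content at random between its two children, possibly keeping an item for itself. Given the content, the split is independent of all splits outside the subtree of $u$.

The node has a weight $\omega_u\in[0,\Lambda]$, where $\Lambda\ge1$, which is determined by its content and its split. Put

$$\Omega=\prod_u\omega_u,\qquad \kappa_u=E[\omega_u\mid\text{content of }u].$$

**Lemma 1.** *Suppose that always $\kappa_u\le1+\eta$, where $0\le\eta\le2^{-H}$.*

*(a) Then $E\Omega\le1+2^{H+1}\eta$.*

*(b) Suppose also that each $u$ has a function $e_u\ge0$ of its content, with $Ee_u\le p$, such that $\kappa_u\ge1-e_u$ whenever all proper ancestors of $u$ have nonzero weight. Then $E\Omega\ge1-3(2\Lambda)^Hp$.*

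*Proof.* List the internal nodes, fewer than $2^H$ in number, with parents before children. Let $\Omega_k$ be the product of the first $k$ weights. Conditioning on the first $k-1$ splits gives $E\Omega_k\le(1+\eta)E\Omega_{k-1}$, which proves (a).

If $u$ is the $k$th node, then

$$E\Omega_{k-1}-E\Omega_k=E[\Omega_{k-1}(1-\kappa_u)]\le E[\Omega_{k-1}e_u].$$

Condition on the splits of the proper ancestors of $u$. They determine $e_u$, and the product of their weights is at most $\Lambda^H$. Average out the other factors of $\Omega_{k-1}$ one at a time, latest first. Each contributes at most $1+\eta$, because no node in its subtree has been conditioned on. Thus

$$E[\Omega_{k-1}e_u]\le(1+\eta)^{2^H}\Lambda^Hp\le3\Lambda^Hp.$$

Summing over $k$ proves (b). □

### 3.2 Finding the Scale

How many coefficients can be dropped depends on the spread of the multiset being halved. A positive program cannot measure this spread. We therefore sum over all scales, with weights that add up to one and concentrate on a suitable scale for each monomial. The weights come from a variant of adaptive sampling [8]. All randomness in this paper belongs to the analysis.

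Take at most $L$ items with numbers $q_i\in[0,1]$, and put $Q=\sum_iq_i$. Give the items independent uniform variables $U_i\in(0,1)$, and call item $i$ *$s$-marked* if $U_i\le2^{-s}q_i$. Let $Y_s$ be the number of $s$-marked items. The *scale* is

$$\sigma=\min\{s\ge0:\ Y_{s+1}\le B\}.$$

Suppose that the set of $s$-marked items is given and has size $\rho$. Then $\sigma=s$ has probability

$$\pi_s(\rho)=\mathbf 1[s=0\text{ or }\rho>B]\cdot P\big(\mathrm{Bin}(\rho,\tfrac12)\le B\big),\tag{4}$$

and $\sigma\le s$ has probability $\pi_0(\rho)$.

**Lemma 2.** *With probability at least $1-3e^{-B/6}$, we have (i) $Q\le4B2^\sigma$, (ii) $Y_\sigma\le8B$, and (iii) $\sigma=0$ or $Q\ge B2^{\sigma-1}$. Property (iii) implies $\sigma\le H$.*

*Proof.* The sequence $Y_s$ is nonincreasing, and $EY_s=2^{-s}Q$. Let $s'$ be the least $s\ge0$ with $Q\le4B2^s$. If (i) fails, then $s'\ge1$ and $Y_{s'}\le B$, although $EY_{s'}>2B$. If (i) holds and (ii) fails, then $Y_{s'}>8B$, although $EY_{s'}\le4B$.

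Let $s''$ be the least $s\ge1$ with $Q<B2^{s-1}$. If (iii) fails, then $Y_{s''}>B$, although $EY_{s''}<B/2$. By Chernoff's inequality, each of the three events has probability at most $e^{-B/6}$. The last claim follows from $Q\le2^H$. □

## 4 Powers of Multivariate Polynomials

**Theorem 1.** *Let $A$ and $\mathbf b$ be as in (2), and let $\Delta$ be the largest absolute value of an $r\times r$ minor of $A$. Then $Z(\mathbf b;\mathbf v)$ is $\varepsilon$-approximated by an explicit positive program of size*

$$\big(t\,\Delta\log_2(L/\varepsilon)\big)^{\mathcal O(r)}.$$

*Proof.* **Step 1: choosing a basis and scales.** View a solution $\mathbf h$ of $A\mathbf h=\mathbf b$ as $L$ items, of which $h_j$ have type $j$. Mark each type separately, with all $q_i=1$. This gives independent scales $\sigma_1,\dots,\sigma_t$.

Sort the types by decreasing scale, breaking ties by increasing index. In this order, keep each type whose column is linearly independent of the columns already kept. We obtain *basic* types $j_1,\dots,j_r$ with scales $s_1\ge\dots\ge s_r$. Call the list $\lambda=(j_i,s_i)_{i\le r}$ the *label*.

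Fix a list $\lambda$ that arises from some vector of scales. Let $\xi_i(\mathbf x)$ be the $i$th coordinate of $\mathbf x$ in the basis $\mathbf a_{j_1},\dots,\mathbf a_{j_r}$. By Cramer's rule, $|\xi_i(\mathbf a_j)|\le\Delta$. Also, a half-open unit cube in these coordinates contains at most $\Delta$ points of $\mathbb Z^r$.

Let $i(j)$ be the largest $i$ with $\xi_i(\mathbf a_j)\ne0$. Put $\bar s_j=s_{i(j)}$ if $j\ge j_{i(j)}$, and $\bar s_j=s_{i(j)}-1$ otherwise. A nonbasic type $j$ is rejected exactly when it comes after $j_{i(j)}$ in the order. Hence the label equals $\lambda$ exactly when $\sigma_j=\bar s_j$ for all basic types and $\sigma_j\le\bar s_j$ for all others.

Let $\rho_j$ be the number of $\bar s_j$-marked items of type $j$. It is binomial with parameters $h_j$ and $p_j=2^{-\bar s_j}$. Given $\rho_j$, the condition on $\sigma_j$ has probability $\pi^{(j)}(\rho_j)$, where $\pi^{(j)}=\pi_{\bar s_j}$ for basic types and $\pi^{(j)}=\pi_0$ for the others. Define

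$$P_\lambda(\mathbf z)=\prod_{j=1}^t\ \sum_{\rho=0}^{8B}\pi^{(j)}(\rho)\,\frac{(p_jv_j\mathbf z^{\mathbf a_j})^\rho}{\rho!},\qquad v'_j=(1-p_j)v_j,$$

and consider

$$\sum_{\lambda:\ s_1\le H}\ \sum_{\mathbf c}\ \big([\mathbf z^{\mathbf b-\mathbf c}]P_\lambda\big)\,Z(\mathbf c;\mathbf v').\tag{5}$$

Each pair $(\lambda,\boldsymbol\rho)$ retained in (5) contributes its probability, divided by $\mathbf h!$, to the coefficient of $\mathbf v^{\mathbf h}$. The last factor in (5) accounts for the unmarked items, whose counts are $\mathbf h'=\mathbf h-\boldsymbol\rho$.

Put $\ell_i=s_i-5$. Call $\mathbf h'$ *typical* for $\lambda$ if, for every $i$,

$$h'_j\le128B2^{\ell_i}\ \text{ whenever }\xi_i(\mathbf a_j)\ne0,\qquad h'_{j_i}\ge B2^{\ell_i}\ \text{ if }\ell_i\ge0.\tag{6}$$

Except with negligible probability, the conclusions of Lemma 2 hold for all types. Then the pair $(\lambda,\boldsymbol\rho)$ is retained, by (ii), (iii) and $\bar s_j\ge\sigma_j$. Moreover, $\mathbf h'$ is typical. The first part of (6) follows from (i), since $\xi_i(\mathbf a_j)\neq0$ implies $\sigma_j\le s_i$. The second follows from $h'_{j_i}\ge B2^{s_i-1}-8B$.

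It therefore suffices to compute a substitute for $Z(\mathbf c;\mathbf v')$ in which the term of each $\mathbf h'$ is multiplied by a nonnegative factor. Up to negligible errors, this factor must be at most one for every $\mathbf h'$, and equal to one for typical $\mathbf h'$.

**Step 2: the weights.** Fix $\lambda$, $\mathbf c$ and $\mathbf h'$ with $A\mathbf h'=\mathbf c$. Send the items of $\mathbf h'$ down a tree of depth $H$ by independent fair coins. Let $\mathbf S_u$ be the sum of the columns of the items in the content of $u$.

Let $\Gamma_{i,\ell}$ be the largest $\Gamma\in\{2,4,8,\dots\}$ with $B\Gamma^2\le2^{\ell_i-\ell}$, or 1 if there is none. Then

$$2^{\ell_i-\ell}<4B\Gamma_{i,\ell}^2,\qquad \Gamma_{i,\ell+1}\mid\Gamma_{i,\ell},\qquad\Gamma_{i,\ell}\le2^H.\tag{7}$$

Call a node $u$ of depth $\ell$ *regular* if it meets three conditions:

1. $|\xi_i(\mathbf S_u)-2^{-\ell}\xi_i(\mathbf c)|\le33\,t\Delta B^2\Gamma_{i,\ell}$ for all $i$.
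2. It has at least $2^{\ell_i-\ell}$ items of type $j_i$ whenever $\ell\le\ell_i$.
3. If it is a leaf, it has at most $B$ items.

For an internal node $u$ of depth $\ell$ with left child $u'$, put

$$\bar\omega_u=\prod_{i=1}^r\Gamma_{i,\ell}\,\mathbf 1\big[\lfloor\xi_i(\mathbf S_{u'})\rfloor\equiv0\pmod{\Gamma_{i,\ell}}\big].\tag{8}$$

Let $\omega_u=\bar\omega_u$ if $u$ and both its children are regular, and $\omega_u=0$ otherwise. These weights are at most $\Lambda=2^{rH}$. The factor that we give to $\mathbf h'$ is $E\Omega$.

**Step 3: the error.** If $X\sim\mathrm{Bin}(N,\frac12)$, $\Gamma\ge2$ and $N\ge B\Gamma^2$, then expansion in roots of unity gives, for every integer $x$,

$$\big|\Gamma\,P(X\equiv x\bmod\Gamma)-1\big|\le\Gamma\cos^N(\pi/\Gamma)\le\Gamma e^{-B}.$$

At a regular node, condition on the coins of the nonbasic items. Then $\xi_i(\mathbf S_{u'})$ is a constant plus the number of items of type $j_i$ sent left. These $r$ numbers are independent binomials, and condition 2 makes the above bound applicable whenever $\Gamma_{i,\ell}\ge2$. So the conditional mean of $\bar\omega_u$ is within

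$$\eta=(1+2^He^{-B})^r-1$$

of one. Thus $\kappa_u\le1+\eta$ always, and Lemma 1(a) gives the required upper bound for every $\mathbf h'$.

For the lower bound, take

$$e_u=\eta+\Lambda\,P(u\text{ or a child is not regular}\mid\text{content of }u).$$

Let $\mathbf h'$ be typical. By (6) and (7), the variance of $\xi_i(\mathbf S_u)$ at depth $\ell$ is at most

$$128\,t\Delta^2B2^{\ell_i-\ell}\le512\,t\Delta^2B^2\Gamma_{i,\ell}^2.$$

By Bernstein's inequality, condition 1 fails at a given node with probability at most $2re^{-B}$.

Condition 2 holds at all nodes if and only if, for each $i$ with $\ell_i\ge0$, every node of depth $\ell_i$ has an item of type $j_i$. By (6), this fails with probability at most $r2^He^{-B}$. Condition 3 fails at a given leaf with probability at most $\binom LB2^{-HB}\le1/B!\le e^{-B}$.

Hence $Ee_u$ is negligible, and Lemma 1(b) gives the required lower bound.

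**Step 4: the program.** Suppose that $\Omega\ne0$. At depth $\ell$, each $\xi_i(\mathbf S_u)$ is then within distance $\ell$ of

$$\Gamma_{i,\ell}\mathbb Z\ \cup\ \big(\xi_i(\mathbf c)+\Gamma_{i,\ell}\mathbb Z\big).$$

This holds at the root. It holds at a left child by (8), and at a right child because its sum is the parent's sum minus the left child's. Let $J_\ell$ be the set of integer vectors with this property that also satisfy condition 1. Counting unit cubes gives

$$|J_\ell|\le\Delta\cdot\big(\mathcal O(t\Delta B^2H)\big)^r.$$

The program has one value $F_\ell(\mathbf S,I)$ for each $\mathbf S\in J_\ell$ and $I\subseteq\{1,\dots,r\}$, where $I$ records which basic types are present. The values $F_H$ are obtained by expanding

$$\sum_{k\le B}\frac1{k!}\Big(2^{-H}\sum_jv'_j\mathbf z^{\mathbf a_j}\Big)^k$$

while keeping track of $I$. For $\ell<H$, put

$$F_\ell(\mathbf S,I)=\sum_{\mathbf S'+\mathbf S''=\mathbf S,\ \ I'\cup I''=I}\bar\omega(\mathbf S')\,F_{\ell+1}(\mathbf S',I')\,F_{\ell+1}(\mathbf S'',I''),$$

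where $\bar\omega(\mathbf S')$ is the constant (8) for left sum $\mathbf S'$. States with $\ell=\ell_i$ and $i\notin I$ are omitted, which enforces condition 2. By the multinomial distribution of the items over the leaves,

$$\sum_IF_0(\mathbf c,I)=\sum_{A\mathbf h'=\mathbf c}E\Omega\cdot\frac{(\mathbf v')^{\mathbf h'}}{\mathbf h'!}.$$

This is the substitute required in Step 1.

There are at most $(t(H+1))^r$ labels. Every exponent met in expanding $P_\lambda$ or the leaf polynomial has coordinates $|\xi_i|\le8Bt\Delta$. So these expansions have $(t\Delta B)^{\mathcal O(r)}$ terms, and the same bound holds for the number of targets $\mathbf c$. Each recursion costs $\mathcal O(4^r\sum_\ell|J_\ell|^2)$. The total is $(t\Delta B)^{\mathcal O(r)}$, and the theorem follows from (3) and $r\le t$. □

For a polynomial in $k$ variables of degree at most $d$ in each, we have $r=k+1$, $t=(d+1)^k$ and $\Delta\le(k+1)!\,d^k$. For fixed $k$ the size is thus polynomial in $d$ and $\log(L/\varepsilon)$.

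For $p\times q$ contingency tables with given margins and total $L$, we have $r=p+q-1$ and $\Delta=1$. The normalizing term of Fisher's noncentral hypergeometric distribution is therefore approximated, for all odds ratios at once, by one positive program of size $(pq\log_2(L/\varepsilon))^{\mathcal O(p+q)}$.

## 5 Powers of Univariate Polynomials

The dependence on $d$ in Theorem 1 is too large to compete with (1). To reduce it, we draw smoothness from all the items together, and replace the congruences (8) by a row of Gaussian bumps.

### 5.1 A Midpoint Rule

Let $g$ be the normal density with mean 0 and variance $B$. For $\tau\ge4$, define

$$G_\tau(x)=\tau\sum_{k\in\mathbb Z}g\big(x-(k+\tfrac12)\tau\big).$$

We call the points $(k+\frac12)\tau$ the *centers*. The shift by one half ensures that the rule does not overcount, even for a multiset with too little spread.

**Lemma 3.** *(a) We have $G_\tau(x)\le\tau$. The terms with centers at distance at least $2B$ from $x$ sum to at most $\tau e^{-B}$.*

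*(b) Let $D=\sum_i\pm\delta_i$ with independent fair signs and $|\delta_i|\le1$, and let $X=\sum_i\delta_i^2$. Then*

$$1-2e^{-2\pi^2X/\tau^2}-\tau e^{-B}\ \le\ EG_\tau(D)\ \le\ 1+\tau e^{-B}.$$

*Proof.* Unimodality of $g$ gives $G_\tau\le1+\tau g(0)\le\tau$. The distant terms sum to at most $2\tau g(0)e^{-2B}\sum_{k\ge0}e^{-2k\tau}\le\tau e^{-B}$.

For (b), put $\theta_k=2\pi k/\tau$. Poisson summation gives

$$EG_\tau(D)=1+2\sum_{k\ge1}(-1)^kc_k,\qquad c_k=e^{-B\theta_k^2/2}\prod_i\cos(\theta_k\delta_i).$$

While $\theta_k\le\pi/2$, the numbers $c_k$ are nonnegative and nonincreasing. These terms therefore contribute an amount in $[-2c_1,0]$, and $c_1\le e^{-\theta_1^2X/2}$. The other terms contribute, in absolute value, at most

$$2e^{-B\pi^2/8}\sum_{k\ge0}e^{-B\theta_k^2/2}\le2e^{-B}(1+\tau/5)\le\tau e^{-B}.\qquad\square$$

### 5.2 A Replacement for the Miller Formula

**Theorem 2.** *For every $0\le n\le dL$, the coefficients $w_n,\dots,w_{n+d}$ of $V(z)^L$ are $\varepsilon$-approximated by an explicit positive program of size*

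$$\mathcal O\big(d^2\,(\log^2L+\log(1/\varepsilon))^4\log^2L\big).$$

*Consequently, for $n\ge d$, size $nd\operatorname{polylog}(L/\varepsilon)$ suffices for all of $w_0,\dots,w_n$.*

*Proof.* If $L\le16B$, we multiply out the power in $\mathcal O(d^2B^2)$ operations. Otherwise put $N=L-8B$, $W=9B$ and $\mu=n/L$.

A term of the expanded power is a sequence of $L$ items with sizes in $\{0,\dots,d\}$. An item of size $k$ has *deviation* $y_k=(k-\mu)/d$, and the deviation of a set of items is the sum of their deviations. Note that $|y_k|\le1$ and $|y_k-y_{k'}|\le1$. The sequences that contribute to $w_n,\dots,w_{n+d}$ have deviation in $[0,1]$.

**Step 1: choosing the scale.** Mark the items, taking $q=y_k^2$ for an item of size $k$. The $s$-marked and the unmarked items have generating functions

$$M_s(z)=\sum_k2^{-s}y_k^2\,v_kz^k,\qquad V_s(z)=\sum_k(1-2^{-s}y_k^2)\,v_kz^k.$$

By (4), $V^L=\sum_s\sum_\rho\pi_s(\rho)\binom L\rho M_s^\rho V_s^{L-\rho}$. We retain

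$$\sum_{s=0}^HP_s\,V_s^N,\qquad P_s=\sum_{\rho=0}^{8B}\pi_s(\rho)\binom L\rho M_s^\rho\,V_s^{8B-\rho}.\tag{9}$$

The factor $V_s^N$ accounts for the last $N$ unmarked items. Their deviation has absolute value at most $8B+1\le W$.

Put $T=B2^{s-2}$. Call $N$ items *typical* for $s$ if their squared deviations have a sum in $[2T-8B,\,16T]$. By Lemma 2, except with negligible probability, the marking is retained and the last $N$ unmarked items are typical.

As before, it suffices to compute the needed coefficients of $V_s^N$ with each multiset weighted by a factor $E\Omega$. Up to negligible errors, the factor must be at most one always, and equal to one for typical multisets.

**Step 2: the program.** Put $N_\ell=\lfloor N/2^\ell\rfloor$ and $T_\ell=T/2^\ell$ for $0\le\ell\le\lfloor\log_2N\rfloor$. A node of depth $\ell-1$ splits its $N_{\ell-1}$ items uniformly into two sets of size $N_\ell$, keeping one item if $N_{\ell-1}$ is odd.

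For $\ell\ge1$, let $\Gamma_\ell$ be the largest number $2^k$, $k\in\mathbb Z$, with $4B\Gamma_\ell^2\le T_\ell$. Put $R_\ell=23B\Gamma_\ell+2W$. Call depth $\ell$ *sparse* if $\Gamma_\ell\ge5W$. The sparse depths form an initial segment of $1,2,\dots$, and $4\Gamma_\ell\le2^H$.

A set of $N_\ell$ items with total size $j$ has deviation $S=(j-N_\ell\mu)/d$. Let $J_0$ consist of the integers $j$ with $|S|\le W$. For $\ell\ge1$, let $J_\ell$ consist of those with $|S|\le R_\ell$ for which, if $\ell$ is sparse, $S$ is also within $W$ of $\Gamma_\ell\mathbb Z$. In every case $|J_\ell|=\mathcal O(dB^2)$.

Consider a node whose children have depth $\ell$, total sizes $j,j'$ and deviations $S,S'$. Its weight $\omega_\ell(j,j')$ is zero unless $j,j'\in J_\ell$. If both lie in $J_\ell$ and $\ell$ is not sparse, the weight is one. If $\ell$ is sparse, write $S=a\Gamma_\ell+x$ and $S'=a'\Gamma_\ell+x'$ with integers $a,a'$ and $|x|,|x'|\le W$, and put

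$$\omega_\ell(j,j')=\Gamma_\ell\,g(x-x')\cdot\begin{cases}2,&a-a'\text{ odd},\\4,&a-a'\equiv2\pmod4,\\0,&a-a'\equiv0\pmod4.\end{cases}\tag{10}$$

At the leaves the program takes the coefficients of $V_s$. For $k\in J_{\ell-1}$ it computes

$$F_{\ell-1}(k)=[z^k]\ V_s(z)^{N_{\ell-1}-2N_\ell}\sum_{j,j'\in J_\ell}\omega_\ell(j,j')\,F_\ell(j)\,F_\ell(j')\,z^{j+j'}.\tag{11}$$

A uniformly random ordering of the items induces the random splits just described. Hence $F_0(k)$ is $[z^k]V_s^N$ with each multiset weighted by $E\Omega$.

One level of (11) costs $\mathcal O(d^2B^4)$, and there are $\mathcal O(H^2)$ pairs of a scale and a level. For each scale, computing $P_s$ by Horner's rule and forming the $d+1$ required coefficients of (9) costs $\mathcal O(d^2B^2)$. This gives the stated size.

**Step 3: one sparse split.** Consider a node $u$ whose children have a sparse depth $\ell$, and write $\Gamma=\Gamma_\ell$. Let $\nu$ be the integer nearest to $(S+S')/\Gamma$, with ties rounded down. Put $\tau=2\Gamma$ if $\nu$ is odd, and $\tau=4\Gamma$ if $\nu$ is even.

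If $j,j'\in J_\ell$, then $\nu=a+a'$, because $2W<\Gamma/2$. Thus $a-a'$ has the parity of $\nu$, and (10) is either zero or one term of $G_\tau(S-S')$. In all cases,

$$\omega_u\le G_\tau(S-S')\le\tau\le2^H=:\Lambda.\tag{12}$$

Conversely, suppose that the total size at $u$ lies in $J_{\ell-1}$, as it does when all proper ancestors have nonzero weight. Then $|S+S'-\nu\Gamma|\le W+1$. Every center of $G_\tau$ has the form $e\Gamma$ with $e\equiv\nu\pmod2$. If one of them satisfies $|S-S'-e\Gamma|\le W-1$, then $S$ and $S'$ are within $W$ of $\frac{\nu+e}2\Gamma$ and $\frac{\nu-e}2\Gamma$, respectively. If also $|S|,|S'|\le R_\ell$, then $\omega_u$ is the term of this center. Since $W-1\ge2B$, Lemma 3(a) gives

$$\omega_u\ge G_\tau(S-S')-\tau e^{-B}-\Lambda\,\mathbf 1\big[\max(|S|,|S'|)>R_\ell\big].\tag{13}$$

We may generate the split as follows. Choose the kept item, if any, pair the other items uniformly, and toss a fair coin for each pair to decide which member goes left. Given the pairs, $S+S'$ and $\tau$ are fixed, and $S-S'=\sum_i\pm\delta_i$, where $\delta_i$ is the difference of the deviations in pair $i$.

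By (12) and Lemma 3(b), $\kappa_u\le1+\Lambda e^{-B}$. At the other nodes $\kappa_u\le1$. Lemma 1(a) now gives the upper bound for every multiset.

Let $X=\sum_i\delta_i^2$. If $X\ge T_\ell/4\ge B\Gamma^2$, then $2\pi^2X/\tau^2\ge B$. For any internal node $u$, let $\mathcal E_u$ be the event that $\max(|S|,|S'|)>R_\ell$, or that $\ell$ is sparse and $X<T_\ell/4$. By (13) and Lemma 3(b), in Lemma 1(b) we may take

$$e_u=4\Lambda\big(e^{-B}+P(\mathcal E_u\mid\text{content of }u)\big).$$

**Step 4: typical multisets.** It remains to show that $P(\mathcal E_u)$ is negligible for a typical multiset. Each child receives a uniform sample of $N_\ell$ of the $N$ items. Its deviation has mean at most $W$ in absolute value. Bernstein's inequality applies with $c=1$ and $\mathcal V=16T_\ell$. Since $T_\ell<16B\Gamma_\ell^2$, we get

$$P\big(\max(|S|,|S'|)>R_\ell\big)\le4e^{-B}.$$

Now let $\ell$ be sparse, so that $T\ge17B$. Denote the deviations of the $N$ items by $y$, and their sum by $S_0$. We have $S_0^2/N\le|S_0|\le9B$. Hence, for every real $\bar y$,

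$$\sum(y-\bar y)^2\ge\sum y^2-S_0^2/N\ge2T-17B\ge T.$$

Put the $N_\ell$ pairs in random order and condition on their left members only. The right members form a uniform ordered sample from the other $N-N_\ell$ items. If $\bar y$ is the mean deviation of these other items, then the conditional mean of $X$ is

$$\sum_{\text{left}}(y-\bar y)^2+\frac{N_\ell}{N-N_\ell}\sum_{\text{other}}(y-\bar y)^2\ \ge\ \frac{N_\ell}N\,T\ \ge\ \frac{T_\ell}2.$$

Apply Chatterjee's inequality to the array of squared differences, padded with zero rows. It gives

$$P(X<T_\ell/4)\le2e^{-T_\ell/40}\le2e^{-B}.$$

Thus $P(\mathcal E_u)\le6e^{-B}$, and Lemma 1(b) completes the proof. □

### 5.3 The Quadratic Limit

The factor $d^2$ cannot be avoided. The proof is a monomial counting argument of the kind introduced by Schnorr [19].

**Theorem 3.** *For $L\ge3$, every positive program that $\varepsilon$-approximates $w_d$ has at least $d^2/12-\mathcal O(d)$ multiplications.*

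*Proof.* Set $v_0=1$, and remove all operations that compute zero or do not affect the output. Give $v_k$ weight $k$. All monomials of the output have weight $d$. As nothing cancels, all monomials of any one intermediate result have a common weight.

For $1\le i<j<k$ with $i+j+k=d$, the output contains $v_iv_jv_k$. Tracing this monomial backwards, we reach a multiplication whose two operands each supply exactly one of the three variables. The weights of these operands determine two members of the triple, and hence the third. Different triples therefore give different multiplications, and there are $d^2/12-\mathcal O(d)$ triples. □

With $d=n$, this confirms the quadratic limit suggested in [15] for positive programs and a general series. Theorem 2 shows that the limit is governed by the degree of the series, and not by the index of the coefficient.

## 6 Computation of the Naive Bayes Normalizing Term

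### 6.1 Floating Point Arithmetic

Let $\mathcal S$ be the size bound of Theorem 1 or 2, and run the program on nonnegative inputs with unit roundoff $\delta$. Say that a computed value has *count* $\alpha$ if it equals the exact value times a factor in $[(1-\delta)^\alpha,(1+\delta)^\alpha]$. From operands with counts $\alpha$ and $\alpha'$, a sum has count $\max(\alpha,\alpha')+1$, and a product has count $\alpha+\alpha'+1$.

The leaf values and the directly expanded polynomials have counts $\mathcal S^{\mathcal O(1)}$. Each level of the recursion at most doubles the count and adds $\mathcal S^{\mathcal O(1)}$. The outputs thus have count $L\mathcal S^{\mathcal O(1)}$, so mantissas of $\mathcal O(\log(L\mathcal S/\varepsilon))$ bits keep the relative rounding error below $\varepsilon$. The same recursion bounds the logarithms of the nonzero values, so the exponents need only $\mathcal O(\log(L\mathcal S))$ more bits than those of the inputs.

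The constants are explicit rationals and values of $g$. Constructing and running the program of Theorem 1 therefore takes time polynomial in $\mathcal S$ and the input length. For Theorem 2, with inputs rounded to the working precision, the time is $d^2$ times a polynomial in $\log(dL/\varepsilon)$ and the bit length of the exponents.

### 6.2 Truncation of the Basic Series

Consider a Naive Bayes model whose root has $L$ values and whose leaves have $K_1,\dots,K_m$ values. Let $\mathcal C_{MN}(K,h)$ be the multinomial normalizing term. By Theorem 1 of [15],

$$\mathcal C_{NB}(L,K_1,\dots,K_m,n)=\frac{n!}{n^n}\,[z^n]\Big(\sum_{h\ge0}\frac{h^h}{h!}\,c_h\,z^h\Big)^L,\qquad c_h=\prod_{i=1}^m\mathcal C_{MN}(K_i,h).\tag{14}$$

The series in parentheses is the *basic series*. When there are many classes, only a short part of it matters.

**Lemma 4.** *There is an explicit $d=\mathcal O((1+n/L)\log(L/\varepsilon))$ such that truncating the basic series at degree $d$ changes (14) by a relative error of at most $\varepsilon$, for every data size up to $n$.*

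*Proof.* We first show that $c_h$ is log-concave in $h$. We have $\mathcal C_{MN}(1,h)=1$. For $K\ge2$ and $h\ge1$, the sum formula of [16] reads

$$\mathcal C_{MN}(K,h)=\sum_{k=0}^h\binom hk\frac{(K-1)K\cdots(K+k-2)}{h^k}=\int_0^\infty\Big(1+\frac xh\Big)^h\,\frac{x^{K-2}e^{-x}}{(K-2)!}\,dx.$$

The integrand is jointly log-concave in $(x,h)$, since $h\ln(1+x/h)$ is concave. Marginals of log-concave functions are log-concave [18]. The integral tends to $1=\mathcal C_{MN}(K,0)$ as $h\to0$, so the claim follows.

The numbers $\beta_h=h^he^{-h}/h!$ are decreasing, and Stirling's bounds give

$$\frac1{3\sqrt{h+1}}\le\beta_h\le\frac1{\sqrt{h+1}}.$$

Fix a data size at most $n$. Up to a constant factor, (14) is the total weight $\mathcal Z$ of the vectors of class sizes $\mathbf h$ with this sum, where $\mathrm{wt}(\mathbf h)=\prod_l\beta_{h_l}c_{h_l}$. Put

$$x=\lceil2n/L\rceil+1,\qquad E=5000x,\qquad\gamma=\lceil\log_2(L/\varepsilon)\rceil,\qquad d=2(\gamma+1)E.$$

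If $L<4\gamma$, then $d\ge n$ and there is nothing to prove. Otherwise let $\mathcal Z_1$ be the total weight of the vectors with $h_1>d$.

In such a vector, at least $L/2$ classes have size below $x$. Choose a set $I$ of $\gamma$ of them, and give each a new size in $[E,2E)$ by moving data from class 1. Class 1 keeps size at least $2E$, so every move goes from a larger class to a smaller one. By log-concavity, the product of the $c_{h_l}$ does not decrease. Neither does $\beta_{h_1}$. The new vector $\mathbf h'$ therefore satisfies

$$\mathrm{wt}(\mathbf h)\le\mathrm{wt}(\mathbf h')\prod_{l\in I}3\sqrt{2E}\,\beta_{h_l}.$$

Sum this over all $(\mathbf h,I,\mathbf h')$. The vector $\mathbf h$ is determined by $\mathbf h'$, $I$ and the old sizes in $I$, and $\sum_{h<x}\beta_h\le2\sqrt x$. Hence

$$\binom{\lceil L/2\rceil}\gamma E^\gamma\,\mathcal Z_1\le\binom L\gamma\big(6\sqrt{2Ex}\big)^\gamma\,\mathcal Z.$$

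As $\gamma\le L/4$, the ratio of the binomial coefficients is at most $4^\gamma$. Thus $\mathcal Z_1/\mathcal Z\le(24\sqrt{2x/E})^\gamma\le2^{-\gamma}\le\varepsilon/L$. A union bound over the $L$ classes finishes the proof. □

### 6.3 The Algorithm

We can now place Theorem 2 in the framework of [15].

**Theorem 4.** *Let $n\ge1$, $L\ge2$ and $K=\max_iK_i$. The Naive Bayes normalizing terms can be computed within relative error $\varepsilon$ as follows:*

1. *Choose $d$ by Lemma 4 with error $\varepsilon/10$, and replace it by $n$ if it is larger.*
2. *Compute the basic series up to degree $d$.*
3. *Compute the wanted coefficients of its $L$th power by Theorem 2 with error $\varepsilon/10$.*
4. *Multiply the coefficient of $z^k$ by $k!/k^k$.*

*Up to a factor polynomial in $\log(nLmK/\varepsilon)$, the time is $(1+n/L)(1+n/L+m+K)$ for the data size $n$ alone, and $(1+n/L)(n+m+K)$ for all data sizes $0,\dots,n$.*

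*Proof.* Step 2 is done as in [15], from the binomial normalizing terms and the recurrence

$$\mathcal C_{MN}(k+2,h)=\mathcal C_{MN}(k+1,h)+\frac hk\,\mathcal C_{MN}(k,h).$$

This takes $\mathcal O(d^2+d(m+K))$ operations on positive numbers. A relative error $\delta$ in the basic series changes the result by a factor between $(1-\delta)^L$ and $(1+\delta)^L$. Together with Section 6.1, this shows that $\mathcal O(\log(nLmK/\varepsilon))$ bits of precision keep the total effect of rounding below $\varepsilon/10$.

Up to polylogarithmic factors, step 3 costs $d^2$ for one term and $nd$ for all terms. Each factor in step 4 is obtained in polylogarithmic time by standard evaluation of the gamma function. The errors from truncation, step 3 and rounding together are less than $\varepsilon$. □

## 7 Concluding Remarks

We showed that any coefficient of the $L$th power of a nonnegative polynomial in a fixed number of variables has an approximating positive program of size polynomial in the degree and in $\log(L/\varepsilon)$. No regularity of the coefficients is needed. For one variable the dependence on the degree is quadratic, which is optimal for such programs. For Naive Bayes models with fixed leaves and accuracy, this gives a subquadratic and numerically safe method without the FFT whenever $L$ grows at least like a positive power of $n$.

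The results are asymptotic. The constants and logarithmic factors are large, and we do not claim a speedup at ordinary data sizes. For bounded $L$, Theorem 4 gives no gain over [14, 15]. Theorem 3 concerns positive programs only. Indeed, the corresponding optimization problem, $(\min,+)$-convolution, now has a truly subquadratic algorithm [1]. It remains open whether size $d^{2k}\operatorname{polylog}(L/\varepsilon)$ can be reached for each fixed number $k\ge2$ of variables.
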